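# Worst-case limits of r-local unlabeled sensing with chosen blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In r-local unlabeled sensing, $n=rs$ measurements are shuffled inside $s$ blocks of size $r\ge2$, and the collapsed initialization fits $d$ unknowns to the block sums. We let the sensing matrix and the measurements be arbitrary, and allow the blocks to be drawn at random after seeing the matrix. For $d<s$, the minimax relative excess of the expected squared residual over unshuffled least squares lies between $\frac ds\cdot\frac{n-s}{n-d}$ and $\frac d{s-d}\cdot\frac{n-s}{n-d-1}$. The lower bound holds for every estimator. When $s/d$ exceeds an absolute constant, we draw, in expected polynomial time, blocks for which the collapsed initialization with an intercept meets the lower bound within a factor $1+O((d/s)^{1/6})$. Hence, as $d/s\to0$, no refinement of this initialization improves its worst-case leading constant.

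**Index Terms**—unlabeled sensing, r-local permutation, minimax lower bound, sketching, barrier method

## I. INTRODUCTION

Least squares fits measurements $Y^*\in\mathbb R^{n\times m}$ with a sensing matrix $B\in\mathbb R^{n\times d}$ and leaves the residual $\mathrm{OPT}=\min_X\|BX-Y^*\|_F^2$. In r-local unlabeled sensing, the rows form $s=n/r$ known blocks of size $r$, and one observes only

$$Y=P^*Y^*,\tag{1}$$

where the unknown permutation $P^*$ preserves each block. Let $S\in\{0,1\}^{s\times n}$ sum the rows of each block. Then $SY=SY^*$, so the *collapsed initialization*

$$\widehat X=(SB)^\dagger SY\tag{2}$$

is unaffected by the shuffle.

Unlabeled sensing was introduced in [3], and the r-local model in [2]. Abbasi, Tasissa and Aeron [1] start alternating minimization from (2). They bound the error of (2) for $s<d$ and noiseless data $Y^*=BX^*$, with Gaussian $B$ or sub-Gaussian $X^*$. They also point out that $S$ is a sketch, and they score their real-data estimates against the fit to the unshuffled $Y^*$. This suggests asking how well (2) can do by that score with no model for the data, and how much any refinement can add.

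For i.i.d. data and blocks independent of the sample, Chen et al. [4] prove additive excess risk of order $s^{-1/2}$ for bounded losses that are affine in the label. The choice of blocks for regression on block averages is studied in [5], [6], under (generalized) linear models with independent noise. The random blocking bound of [6] depends on the condition number and the largest row norm of $B$.

Relative-error bounds for arbitrary $Y^*$ are known under other forms of access. They hold for reweighted, correctly labeled rows [7], [8], with error $O(d/s)$ from $s$ rows in [8]. A dense Gaussian sketch gives $d/(s-d-1)$ [9]. Neither is available from (1). CountSketch [10] sums rows with signs and needs order $d^2$ buckets [11]. The variant in [12] gives each row of high leverage its own bucket. In (1) there are no signs, no row weights and no singleton blocks.

### A. Contributions

Let $\mathcal R$ be the minimax relative excess of Section I-C, in which the blocks may be random and may depend on $B$. For all $r\ge2$ and $d<s$, Theorems 1 and 3 give

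$$\frac ds\cdot\frac{n-s}{n-d}\ \le\ \mathcal R\ \le\ \frac d{s-d}\cdot\frac{n-s}{n-d-1}.\tag{3}$$

Thus $\mathcal R=(1+O(d/s))(d/s-d/n)$ for $s\ge2d$. To our knowledge, (3) is the first relative-error guarantee in model (1) for arbitrary $B$ and $Y^*$. Both randomness and dependence on $B$ are needed for the excess to tend to zero when $d\ge2$.

The upper bound in (3) is an existence result and weights the collapsed system. Theorem 4 attains the same leading constant with an efficient algorithm and the unweighted estimator (2), with an intercept. Theorem 2 shows that, for fixed $r$ and even $d$ with $\log s\ll d\ll s$, this constant cannot be beaten even with Gaussian noise, equal leverage scores and freely chosen block sizes.

Theorem 3 combines minimax duality, the determinant ratios of volume sampling [13], [14], and the permutation averaging identity of [15], [16]. Theorem 4 rests on a new random matching that controls a spectral norm while keeping nearly the second moments of a uniform matching. Its potential descends from the barrier method [17] and its randomized forms [18], [8]. An inverse-matrix supermartingale also appears in [19]. Theorem 2 builds on the observation of [20] that, at zero signal, a shuffled sample has the Fisher information of one pair.

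### B. Applications

Blocks can be chosen when the shuffling is deliberate. A data holder may publish covariates and shuffle a sensitive response within groups of $r$ records. A network may let $r$ sensors share one identifier. In both cases $B$ is known before the blocks are formed, and a linear model may hold only approximately.

### C. Notation and definitions

Throughout, $n=rs$, $r\ge2$ and $1\le d<n$, and $m\ge1$ is arbitrary. $\|\cdot\|$ is the Euclidean or spectral norm. A matrix is *centered* if its columns sum to zero. $\sigma_k(M)$ is the $k$-th elementary symmetric polynomial of the eigenvalues of $M$. $C$ denotes absolute constants.

A *blocking* is a partition of $[n]$ into $s$ blocks of size $r$, identified with $S$. A *scheme* for $B$ draws a blocking without seeing $Y^*$, and then computes any estimate $\widehat X$ from $B$, $S$, $Y$ and its random bits. It has *excess* $\varepsilon$ if

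$$\mathbb E\|B\widehat X-Y^*\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}$$

for every $Y^*$ and every rule that selects $P^*$ from $S$ and $Y^*$. We set $\mathcal R=\sup_B\inf\varepsilon$, with the infimum over schemes.

## II. ALGORITHM

### A. The estimator

Let $U$ be an orthonormal basis for the span of the centered columns of $B$. Our upper bounds increase with $d$, so we assume that $U$ has exactly $d$ columns. Write a column of $Y^*$ as $y=\bar y\mathbf 1+U\theta+e$, where $e$ lies in the orthogonal complement $E$ of $\mathbf 1$ and $U$.

Call $K\in\mathbb R^{d\times s}$ *admissible* for $S$ if $KSU=I$ and $K\mathbf 1=0$. It defines the estimate

$$\hat x=B^\dagger(\bar y\mathbf 1+UKSy),\tag{4}$$

which depends only on block sums. Since $BB^\dagger e=0$,

$$\|B\hat x-y\|^2-\min_x\|Bx-y\|^2=\|BB^\dagger UKSe\|^2\le\|KSe\|^2 .$$

Also $\|e\|^2\le\min_x\|Bx-y\|^2$. Summing over columns, a random pair $(S,K)$ has excess $\varepsilon$ whenever

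$$\mathbb E\|KSe\|^2\le\varepsilon\quad\text{for every fixed unit vector }e\in E.\tag{5}$$

If $SU$ has rank $d$, then $K=(SU)^\dagger$ is admissible. This choice is the *collapsed initialization with an intercept*: apply (2) to $[\mathbf 1,B]$ and project the fit onto the range of $B$. It equals (2) when that range contains $\mathbf 1$.

### B. Drawing the blocks

Algorithm 1 keeps two piles of groups of rows. Each group carries a vector in $\mathbb R^d$. Set

$$\kappa=(d/s)^{1/6},\qquad c_t=\kappa t^{-1/4},\qquad\eta_t=\kappa^4t^{-1/4}.$$

**Algorithm 1** Random blocking

1. The *main* pile holds the $n$ singletons, each carrying its row of $U$. The *side* pile holds $s$ empty groups, each carrying $0$. Set $t=r$.
2. If $t$ is even, split the main pile uniformly at random into halves $L,R$. If $t$ is odd, split it uniformly at random into a part $L$ of $s$ groups and a remainder, and let $R$ be the side pile.
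3. Center the vectors in each nonempty part of the split. Fail if this lowers their total squared norm by more than $c_t\eta_t$.
4. Pair $L$ with $R$ by Match$(c_t,\eta_t)$. Unite each pair of groups and add their vectors.
5. If $t$ is even, the united groups become the main pile, and $t\leftarrow t/2$. Otherwise they become the side pile, the remainder becomes the main pile, and $t\leftarrow t-1$.
6. If $t>0$, go to line 2. Otherwise return the side pile.

The algorithm restarts after any failure. In round $t$ the main pile has $ts$ groups of equal size, and the output is a blocking.

### C. Matching two piles

Match$(c,\eta)$ requires $0<\eta\le c/100$. Its input is two centered piles $L,R\in\mathbb R^{N\times d}$ with $N\ge2$ and $\|L\|^2,\|R\|^2\le2$. Embed their rows in $\mathbb R^{2d}$ as $p_i=(L_i,0)$ and $q_j=(0,R_j)$. Start with unmatched index sets $\mathcal I=\mathcal J=[N]$ and $T=cI_{2d}$.

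While $k=|\mathcal I|\ge2$, compute

$$\Phi=\frac4k\Big(\sum_{i\in\mathcal I}p_i^\top T^{-1}p_i+\sum_{j\in\mathcal J}q_j^\top T^{-1}q_j\Big).$$

If $\Phi>\eta$, declare failure and finish the matching uniformly at random. Otherwise let $\bar p$ be the mean over $\mathcal I$ and put

$$a_i=\sqrt{\tfrac k{k-1}}\,(p_i-\bar p),\qquad g_i=2a_i^\top T^{-1}a_i,\qquad\psi_i=\frac1{1+cg_i},\qquad\gamma_i=g_i\psi_i .$$

Define $b_j,g_j',\psi_j',\gamma_j'$ in the same way from the $q_j$.

A pair is *bad* if $\gamma_i\gamma_j'>1/4$, and $\chi_{ij}$ indicates this. An index $i$ is *light* if $\gamma_i\le c/4$, and likewise for $j$. Let $\lambda,\lambda'$ be the indicators of the light indices, scaled to have average one. With a dot denoting an average over an index, put

$$\omega_{ij}=1-\chi_{ij}+\chi_{i\cdot}\lambda_j'+\lambda_i\chi_{\cdot j}-\chi_{\cdot\cdot}\lambda_i\lambda_j'.\tag{6}$$

Match a pair $(i,j)$ drawn with probability $\omega_{ij}/k^2$, remove it, and update

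$$T\leftarrow T+c(a_ia_i^\top+b_jb_j^\top)-a_ib_j^\top-b_ja_i^\top.\tag{7}$$

When $k=1$, match the last pair. We write $P$ for the resulting permutation, so the united pile is $L+PR$.

## III. INITIALIZATION ANALYSIS

### A. Lower bounds

**Theorem 1.** *If $s<d$, then $\mathcal R=\infty$. If $s\ge d$, then*

$$\mathcal R\ge\frac{d(r-1)}{n-d}=\frac ds\cdot\frac{n-s}{n-d}.$$

*The worst-case excess is at least $1$ if the blocking is a deterministic function of $B$. It is infinite if $d\ge2$ and the law of the blocking does not depend on $B$.*

*Proof of Theorem 1.* Take $B=[I_d;0]$ and a scheme with finite excess $\varepsilon$. Let input $j$ be the matrix $Y^*$ whose only nonzero entry is a one in position $(j,1)$. Let $P^*$ move this entry to the first row of its block. Run the scheme on all $n$ inputs with the same random bits. Two inputs in the same block produce the same estimate.

For $i\le d$ we have $\mathrm{OPT}=0$, so input $i$ is fitted exactly almost surely. The first $d$ rows therefore lie in distinct blocks almost surely, which forces $s\ge d$.

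Exactly $d(r-1)$ of the other $n-d$ rows share a block with some $i\le d$. On such an input $j$, the fitted matrix is input $i$, so the loss is $2$ while $\mathrm{OPT}=1$. On the remaining inputs $j>d$ the loss is at least $\mathrm{OPT}=1$. Averaging over $j>d$ gives the bound.

For a deterministic blocking, one such $j$ gives $\varepsilon\ge1$. For a law independent of $B$, some two rows share a block with positive probability. Placing two rows of $I_d$ there contradicts the second paragraph. ∎

*Remark.* With this $B$ and consecutive blocks, $SB$ has rank $\lceil d/r\rceil$. For a standard Gaussian signal, the squared error of (2) is then chi-squared with $d-\lceil d/r\rceil$ degrees of freedom, rather than $d-s$. The fixed-matrix bounds of [1, Lemma 2, Theorem 2] thus implicitly assume $\operatorname{rank}(SB)=s$.

Theorem 1 uses spiky data and equal block sizes. The next result needs neither.

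**Theorem 2.** *Fix $r\ge2$. Let $d$ be even, with $d/s\to0$ and $d/\log s\to\infty$. There is a matrix $B$ with unit rows and $B^\top B=(n/d)I$ such that the following holds. Let $y=Bx+w$, with independent $x\sim\mathcal N(0,\tau^2I)$ and $w\sim\mathcal N(0,I)$, where $\tau^2=\sqrt{d/s}$. Shuffle $y$ uniformly within at most $s$ blocks of any sizes, chosen independently of $(x,w)$. Then every estimator satisfies*

$$\mathbb E\|B\hat x-y\|^2\ge\Big(1+(1-o(1))\Big(\frac ds-\frac dn\Big)\Big)\,\mathbb E\,\mathrm{OPT}.$$

*Proof of Theorem 2.* Choose $d/2$ distinct integers $f\in(0,n/2)$ at random. Let row $j$ of $B$ list the pairs $\sqrt{2/d}\,(\cos\frac{2\pi fj}n,\sin\frac{2\pi fj}n)$. The rows have unit norm and $B^\top B=(n/d)I$. The inner product of two distinct rows is a sample mean of cosines whose population mean is $O(1/n)$. By Hoeffding's inequality and a union bound, some choice makes all these inner products at most $\mu=C\sqrt{(\log n)/d}=o(1)$ in absolute value.

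Fix an integer $M$ and cut the blocks into at most $s+n/M$ pieces of at most $M$ rows. Revealing the multiset of measurements in each piece can only help the estimator.

Consider one piece, with rows $B_0$, mean $z=B_0x$ and measurements $y_0$. Given the multiset, each rearrangement $\pi y_0$ has conditional weight proportional to $\exp(z^\top\pi y_0)$. Let $h(z)$ be the mean under these weights. The score of the multiset with respect to $z$ is $h(z)-z$.

The component of this score along $\mathbf 1$ is that of the noise, with expected squared norm $1$. Moreover, $h(0)$ is parallel to $\mathbf 1$, and the Jacobian of $h$ is a covariance matrix of norm at most $\|y_0\|^2$. The orthogonal component therefore has norm at most $\|z\|(1+\|y_0\|^2)$, and second moment $O_M(\tau^2)$.

Since $\|B_0\|^2\le1+M\mu$, each piece contributes at most $1+o(1)$ to the average trace of the Fisher information for $x$. Also $d/\tau^2=o(s)$. The van Trees inequality gives, for every estimator $\tilde x$,

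$$\mathbb E\|\tilde x-x\|^2\ge\frac{d^2}{(1+r/M+o(1))\,s}.\tag{8}$$

Given the unshuffled $y$, the posterior mean is $\beta B^\dagger y$ for a constant $\beta\in(0,1)$, and the posterior covariance has trace at most $d^2/n$. Hence

$$\mathbb E\|\beta\hat x-x\|^2\le\mathbb E\|\hat x-B^\dagger y\|^2+d^2/n.$$

Applying (8) to $\beta\hat x$ yields

$$\mathbb E\|B\hat x-y\|^2-\mathbb E\,\mathrm{OPT}=\frac nd\,\mathbb E\|\hat x-B^\dagger y\|^2\ge n\Big(\frac d{(1+r/M+o(1))s}-\frac dn\Big).$$

Finally, $\mathbb E\,\mathrm{OPT}=n-d$ and $M$ is arbitrary. ∎

### B. The weighted collapsed system

We first suppose that the covariance of the residual is known, and then remove this assumption by duality. Put $\rho=\frac d{s-d}\cdot\frac{n-s}{n-d-1}$.

**Lemma 1.** *Let $d<s$. Let the symmetric matrix $\Sigma$ be positive definite on $E$ and zero on $E^\perp$. There are a blocking $S$ and an admissible $K$ with $\operatorname{tr}(KS\Sigma S^\top K^\top)\le\rho\operatorname{tr}\Sigma$.*

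*Proof of Lemma 1.* Let $Q\in\mathbb R^{(s-1)\times s}$ have orthonormal rows orthogonal to $\mathbf 1$. Put $Z=QS$ and $k=s-1-d$. By the Cauchy–Binet formula,

$$F_S(z)=\det\big(Z(UU^\top+z\Sigma)Z^\top\big)=\alpha_Sz^k+\beta_Sz^{k+1}+\cdots$$

has nonnegative coefficients, and $\alpha_S>0$ only if $ZU$ has rank $d$.

Suppose $\alpha_S>0$. Choose an invertible $\Omega$ with $\Omega ZU=[I_d;0]$, and let $\Sigma_{ij}$ be the corresponding blocks of $\Omega Z\Sigma Z^\top\Omega^\top$. Then $\alpha_S=\det\Sigma_{22}/(\det\Omega)^2$, so $\Sigma_{22}$ is invertible (or empty, if $k=0$). Taking a Schur complement gives

$$F_S(z)=\alpha_Sz^k\det\big(I+z(\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21})\big).$$

The matrix $K=[I,\,-\Sigma_{12}\Sigma_{22}^{-1}]\,\Omega Q$ is admissible, and $KS\Sigma S^\top K^\top$ is this Schur complement. Its trace is $\beta_S/\alpha_S$.

For a uniformly random blocking, (17) shows that $\mathbb EF_S(z)$ is a positive multiple of

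$$\sigma_{s-1}(UU^\top+z\Sigma)=\sigma_k(\Sigma)z^k+d\,\sigma_{k+1}(\Sigma)z^{k+1}+\cdots .$$

Since every $\beta_S\ge0$, some $S$ with $\alpha_S>0$ satisfies

$$\frac{\beta_S}{\alpha_S}\le\frac{\mathbb E\beta_S}{\mathbb E\alpha_S}=d\,\frac{\sigma_{k+1}(\Sigma)}{\sigma_k(\Sigma)}\le\rho\operatorname{tr}\Sigma .$$

The last step is (18) in dimension $\dim E=n-d-1$. ∎

**Theorem 3.** *If $d<s$, then $\mathcal R\le\rho$. Schemes of the form (4) suffice.*

*Proof of Theorem 3.* Let $\mathcal K$ be the convex hull of the quadratic forms $(KS)^\top KS$ on $E$, over all admissible pairs. Fix $\rho'>\rho$, and suppose $\mathcal K$ misses the open convex set $\{M:M\prec\rho'I\}$.

Separation gives a nonzero symmetric $\Sigma$ on $E$ such that $\operatorname{tr}(\Sigma M)\ge\operatorname{tr}(\Sigma M')$ for all $M\in\mathcal K$ and $M'\prec\rho'I$. This forces $\Sigma\succeq0$ and $\operatorname{tr}(\Sigma M)\ge\rho'\operatorname{tr}\Sigma$ on $\mathcal K$. Every $M\in\mathcal K$ is positive semidefinite, so adding a small multiple of the identity to $\Sigma$ contradicts Lemma 1.

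Thus a finite mixture of admissible pairs satisfies (5) with $\varepsilon=\rho'$. ∎

### C. The random matching

In a step of Match, $\langle f\rangle$ denotes the uniform average over unmatched indices, and $\|f\|_\circ=\langle f^2\rangle^{1/2}$. We write $\mathbb E_\omega$ for expectation over the next pair. Centering lowers sums of squares, so

$$\langle g\rangle+\langle g'\rangle\le\Phi.\tag{9}$$

We also use the usual update of a sample covariance. Removing the matched pair $(i,j)$ lowers the centered cross-product matrix of the remaining pairs by $a_ib_j^\top$. It lowers the two centered Gram matrices by $a_ia_i^\top$ and $b_jb_j^\top$. Summed over all steps, these terms give the cross-product and Gram matrices of the full piles.

**Lemma 2.** *Suppose $T\succ0$ and $\Phi\le\eta$. Then (6) defines a law with uniform marginals that avoids bad pairs, and $\omega_{ij}\le1+8\eta/c$. For all functions $f$ on $\mathcal I$ and $f'$ on $\mathcal J$,*

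$$\big|\mathbb E_\omega f_if_j'-\langle f\rangle\langle f'\rangle\big|\le6\eta\,\|f\|_\circ\|f'\|_\circ.\tag{10}$$

*Proof of Lemma 2.* Since $\gamma_i,\gamma_j'\le1/c$, a bad pair has no light member. By (9), the fraction of indices that are not light is at most $4\eta/c\le1/25$ on each side. Hence $\lambda,\lambda'\le2$, both $\chi_{i\cdot}$ and $\chi_{\cdot j}$ are at most $4\eta/c$, and $\chi_{\cdot\cdot}\le1/625$.

It follows that $\omega$ vanishes on bad pairs and is positive elsewhere. At most one of $\chi_{i\cdot}\lambda_j'$ and $\lambda_i\chi_{\cdot j}$ is nonzero, which gives the upper bound. Averaging (6) over either index gives $1$.

Finally,

$$\mathbb E_\omega f_if_j'-\langle f\rangle\langle f'\rangle=-\big\langle\chi_{ij}(f_i-\langle\lambda f\rangle)(f_j'-\langle\lambda'f'\rangle)\big\rangle .$$

Use $\chi_{ij}\le2\sqrt{\gamma_i\gamma_j'}$, the bound $|\langle\lambda f\rangle|\le\sqrt2\|f\|_\circ$, and Cauchy–Schwarz. The resulting constant is $2\sqrt{\langle\gamma\rangle\langle\gamma'\rangle}\,(1+\sqrt2)^2\le6\eta$. ∎

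**Lemma 3.** *The updates keep $T$ positive definite. Match fails with probability at most $4(\|L\|_F^2+\|R\|_F^2)/(Nc\eta)$. If it does not fail, then $\|L^\top PR\|\le3c$.*

*Proof of Lemma 3.* Consider a pair that is not bad, drop its indices, and let $T'$ be the update (7). For any vector $h$, Cauchy–Schwarz gives

$$h^\top Th\ge(a^\top h)^2/g+(b^\top h)^2/g',\tag{11}$$

where $0/0$ is read as $0$. Put $u=a^\top h$ and $v=b^\top h$. Then $h^\top T'h\ge u^2/\gamma+v^2/\gamma'-2uv$. This is positive unless $u=v=0$, in which case $h^\top T'h=h^\top Th$. So $T'\succ0$.

Fix a vector $z$ and put

$$x=a^\top T^{-1}z,\qquad y=b^\top T^{-1}z,\qquad\Delta=z^\top(T'^{-1}-T^{-1})z .$$

Write $z^\top T'^{-1}z=\max_h(2z^\top h-h^\top T'h)$ and apply (11) to $h-T^{-1}z$. This gives

$$\begin{aligned}\Delta&\le\max_{u,v}\Big[2uv-cu^2-cv^2-\frac{(u-x)^2}g-\frac{(v-y)^2}{g'}\Big]\\&=-c\psi x^2-c\psi'y^2+\max_{u_0,v_0}\Big[2(\psi x+u_0)(\psi'y+v_0)-\frac{u_0^2}\gamma-\frac{v_0^2}{\gamma'}\Big].\end{aligned}$$

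Since $\gamma\gamma'\le1/4$, we have $2u_0v_0\le\frac12(u_0^2/\gamma+v_0^2/\gamma')$. Maximize separately in $u_0$ and $v_0$, and use $\psi,\psi'\le1$:

$$\Delta\le(2\gamma'-c)\psi x^2+(2\gamma-c)\psi'y^2+2\psi\psi'xy.\tag{12}$$

Now take $z=p_l$ with $l\in\mathcal I$. We claim that $\mathbb E_\omega[\mathbb 1_{i\ne l}\Delta]\le0$. Redefine $x_l=0$, and put $X^2=\langle\psi x^2\rangle$ and $Y^2=\langle\psi'y^2\rangle$. The terms of (12) contribute as follows.

- The terms with $\gamma$ or $\gamma'$ contribute at most $4\eta(X^2+Y^2)$, because $\omega\le2$.
- The negative terms contribute at most $-cX^2-c(1-1.08/k)Y^2\le-0.46c(X^2+Y^2)$.
- We have $\langle y\rangle=0$ and $(1-\psi')^2/\psi'\le cg'$, so $|\langle\psi'y\rangle|=|\langle(1-\psi')y\rangle|\le\sqrt{c\eta}\,Y$. Also $|\langle\psi x\rangle|\le X$. By (10), the last term contributes at most $2(\sqrt{c\eta}+6\eta)XY$.

The total is at most $(10\eta+\sqrt{c\eta}-0.46c)(X^2+Y^2)\le0$, which proves the claim. The same argument applies to $z=q_l$.

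Each index survives a step with probability $(k-1)/k$. Therefore $\Phi$, stopped at failure, is a nonnegative supermartingale. It starts at $4(\|L\|_F^2+\|R\|_F^2)/(Nc)$, and the maximal inequality gives the failure bound.

If there is no failure, the final matrix is

$$T=\begin{pmatrix}c(I+L^\top L)&-L^\top PR\\-R^\top P^\top L&c(I+R^\top R)\end{pmatrix}\succ0 .$$

Its diagonal blocks have norm at most $3c$, so its off-diagonal block does too. ∎

To follow the residual, append a scalar to each carried vector. These scalars are centered and added along with the vectors, but the algorithm never reads them. The extended vectors of a pile have a Gram matrix

$$\Gamma=\begin{pmatrix}A&v\\v^\top&\nu\end{pmatrix}.$$

Define the symmetric bilinear form

$$\Lambda(\Gamma,\Gamma')=\nu'\operatorname{tr}A+\nu\operatorname{tr}A'+2v^\top v'.$$

On the rank-one matrices of $(a,\alpha)$ and $(b,\beta)$ it equals $\|\beta a+\alpha b\|^2$. Hence it is nonnegative and monotone on positive semidefinite matrices.

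**Lemma 4.** *Append any fixed centered scalars to $L$ and $R$. Write the Gram matrix of the united pile as $\Gamma_L+\Gamma_R+D$, where $D$ has blocks $A_D,v_D,\nu_D$. With expectations over all runs, including failed ones:*

*(a) $\mathbb ED\preceq6\eta(\Gamma_L+\Gamma_R)$.*

*(b) $v_D=\xi+\zeta$, where $\mathbb E\xi=0$ and*

$$\mathbb E\|\xi\|^2\le\Big(1+\frac{C\eta}c\Big)\frac{\Lambda(\Gamma_L,\Gamma_R)}{N-1},\qquad\mathbb E\|\zeta\|^2\le C\eta^2(\nu_L+\nu_R).$$

*Proof of Lemma 4.* After failure, pairs are drawn with $\omega\equiv1$. So (10), the uniform marginals and the bound $\omega\le1+\vartheta$, with $\vartheta=8\eta/c$, hold at every step.

Regard $a_i,b_j$ as vectors in $\mathbb R^d$, with extensions $\hat a_i=(a_i,\alpha_i)$ and $\hat b_j=(b_j,\beta_j)$. These have average zero. With $k$ pairs left, put $H_k=\langle\hat a\hat a^\top\rangle$ and $H_k'=\langle\hat b\hat b^\top\rangle$. For $k\ge3$,

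$$(k-2)H_{k-1}=(k-1)H_k-\hat a_i\hat a_i^\top.\tag{13}$$

Thus $\mathbb EH_k=\Gamma_L/(N-1)$ for all $k\ge2$, and likewise for $H_k'$.

The matrix $D$ is the sum of $\hat a_i\hat b_j^\top+\hat b_j\hat a_i^\top$ over the $N-1$ steps. Applying (10) to $z^\top\hat a$ and $z^\top\hat b$, for each $z$, bounds the conditional mean of a term by $6\eta(H_k+H_k')$. This proves (a).

Next, $v_D$ is the sum of the increments $\beta_ja_i+\alpha_ib_j$. Let $\zeta$ be the sum of their conditional means, and let $\xi=v_D-\zeta$. For a unit vector $z$, both $\|z^\top a\|_\circ^2$ and $\|z^\top b\|_\circ^2$ are at most $2/(k-1)$. By (10), the conditional mean at step $k$ has norm at most

$$6\eta\sqrt{2/(k-1)}\,(\|\alpha\|_\circ+\|\beta\|_\circ).$$

Its $L^2$ norm is therefore at most $C\eta\sqrt{(\nu_L+\nu_R)/((k-1)(N-1))}$. Summing over $k$ gives the bound on $\zeta$.

Put $\Lambda_k=\Lambda(H_k,H_k')$. The conditional second moment of the increment is at most $(1+\vartheta)\Lambda_k$. Expanding with (13) and using the uniform marginals,

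$$(k-2)^2\,\mathbb E_\omega\Lambda_{k-1}\le\big((k-1)^2-2(k-1)+1+\vartheta\big)\Lambda_k=\big((k-2)^2+\vartheta\big)\Lambda_k .$$

Hence $\mathbb E\Lambda_k\le\exp(2\vartheta)\,\Lambda(\Gamma_L,\Gamma_R)/(N-1)^2$. The $N-1$ martingale differences in $\xi$ are orthogonal, which proves (b). ∎

### D. The unweighted collapsed system

**Theorem 4.** *There are absolute constants $C_0,C$ such that the following holds for every $B$, every $r\ge2$ and $s\ge C_0d$. Algorithm 1 uses an expected polynomial number of real arithmetic operations. With its blocking, the collapsed initialization with an intercept satisfies, for every $Y^*$ and $P^*$,*

$$\mathbb E\|B\widehat X-Y^*\|_F^2\le\Big[1+\big(1+C(d/s)^{1/6}\big)\Big(\frac ds-\frac dn\Big)\Big]\mathrm{OPT}.$$

*Proof of Theorem 4.* We take $C_0$ large, so that $\kappa$ is small. Fix a unit vector $e\in E$ and append its entries as the scalars. The initial Gram matrix is $I_{d+1}$.

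We analyze one attempt. After a failure in line 3, or after completing a failed matching, we set all extended vectors to zero. Since $t$ at least halves every two rounds, $\sum t^{-1/4}\le13$ over all rounds.

*Step 1: the output of a successful attempt.* Both piles remain centered. In round $t$, the vectors of any side group and any $t$ distinct main groups add up to the sum of the rows of $[U,e]$ in their union. Centering preserves this property. In an even round, the means of the two halves cancel. In an odd round, the mean of $L$ cancels $t-1$ times the mean of the remainder. The final pile is therefore $[SU,Se]$.

Let $A$ and $v$ be the blocks of the total Gram matrix of both piles. In a successful round, centering changes $A$ by at most $c_t$ in norm. By Lemma 3, uniting the pairs changes it by at most $6c_t$. Thus $\|A-I\|\le91\kappa\le1/2$ throughout. This also shows inductively that every call to Match has valid input. At the end,

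$$(SU)^\dagger Se=A^{-1}v,\qquad\|A^{-1}\|\le1+C\kappa.\tag{14}$$

*Step 2: the failure probability.* A random split divides the expected Gram matrix proportionally, and centering lowers it. By Lemma 4(a) and induction, a pile holding a fraction $\phi$ of the rows has $\mathbb E\Gamma\preceq C\phi I$.

In an even round, $N=ts/2$. In an odd round, $N=s$, and each of $L,R$ holds at most a fraction $1/t$ of the rows. Indeed, the main group size is a power of two, and the side group size is a sum of distinct smaller powers.

For $t\ge2$, centering subtracts a rank-one matrix $\hat h\hat h^\top$ from the total Gram matrix. Here $\hat h$ combines the extended main vectors using a unit coefficient vector that is centered and constant on each part. By symmetry, the conditional mean of $\hat h\hat h^\top$ is the main Gram matrix divided by $ts-1$. For $t=1$, put $\hat h=0$. In every round, then,

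$$\frac{\mathbb E(\Gamma_L+\Gamma_R)}N\preceq\frac C{ts}I,\qquad\mathbb E\,\hat h\hat h^\top\preceq\frac C{ts}I.\tag{15}$$

By Markov's inequality and Lemma 3, round $t$ fails with probability at most $Cd/(ts\,c_t\eta_t)=C\kappa t^{-1/2}$. An attempt thus succeeds with probability at least $1-C\kappa\ge1/2$. Each attempt takes polynomial time, which proves the running time claim.

*Step 3: the accumulated variance.* Let $\Gamma_0,\Gamma_1$ be the main and side Gram matrices at the start of round $t$. Put

$$V=\frac{t-1}{2t}\Lambda(\Gamma_0,\Gamma_0)+\Lambda(\Gamma_0,\Gamma_1),\qquad G=\frac sN\Lambda(\Gamma_L,\Gamma_R),$$

where $G$ is evaluated after line 3, and $V=0$ when $t=0$. Initially $V=(1-1/r)d$. Let $V'$ be the next value of $V$. Let $V^\circ$ be the value it would have if the united pile had Gram matrix $\Gamma_L+\Gamma_R$. We claim that

$$\mathbb E[G+V^\circ\mid\text{past}]\le\frac{ts}{ts-1}V.\tag{16}$$

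By monotonicity of $\Lambda$, we may omit line 3 in checking this. There are three cases.

- If $t=1$, then $G=V$ and $V^\circ=0$.
- If $t$ is even, then $V^\circ=V-\frac1{2t}\Lambda(\Gamma_0,\Gamma_0)$. An ordered pair of distinct groups falls in $L\times R$ with probability $\frac{ts}{4(ts-1)}$. So the conditional mean of $G$ is at most $\frac{ts}{ts-1}\cdot\frac1{2t}\Lambda(\Gamma_0,\Gamma_0)$.
- If $t\ge3$ is odd and $\Gamma_2=\Gamma_0-\Gamma_L$, then
$$G+V^\circ=\Lambda(\Gamma_0,\Gamma_1)+\tfrac{t-2}{2(t-1)}\Lambda(\Gamma_2,\Gamma_2)+\Lambda(\Gamma_2,\Gamma_L).$$
Expand the last two terms over ordered pairs of main groups. A diagonal pair has expected coefficient $\frac{t-2}{2t}$. A distinct pair has expected coefficient at most $\frac{ts}{ts-1}\big(\frac{(t-2)(t-1)}{2t^2}+\frac{t-1}{t^2}\big)=\frac{ts}{ts-1}\cdot\frac{t-1}{2t}$.

This proves (16).

Now condition on the split. Resetting after a failure only lowers $V'$. Lemma 4(a) and bilinearity give

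$$\mathbb EV'\le(1+12\eta_t)V^\circ+\tfrac12\mathbb E|\Lambda(D,D)| .$$

The last term is needed only in even rounds, because $V$ is affine in the side Gram matrix.

In an even round, Match fails with conditional probability at most $Cd/(ts\,c_t\eta_t)\le Cc_t$. We have $|\operatorname{tr}A_D|\le6c_td$ on success, and $|\operatorname{tr}A_D|\le2d$ always. Also $|\nu_D|\le\nu_0$, the last diagonal entry of $\Gamma_0$. Since $\Lambda(\Gamma_L,\Gamma_R)\le8d\nu_0$, Lemma 4(b) gives $\mathbb E\|v_D\|^2\le C(d/N+\eta_t^2)\nu_0$. Therefore

$$\mathbb E|\Lambda(D,D)|=\mathbb E\big|2\nu_D\operatorname{tr}A_D+2\|v_D\|^2\big|\le Cc_td\,\nu_0 .$$

Take full expectations and use (16) and $\mathbb E\nu_0\le C$. Every round satisfies

$$\mathbb E[G+V']\le(1+Cc_t)\,\mathbb EV+Cc_td .$$

Iterating, and using $1-1/r\ge1/2$, we obtain $\sum\mathbb EG\le(1+C\kappa)(1-1/r)d$.

*Step 4: conclusion.* On success, the final $v$ is the sum over rounds of $\xi$, $\zeta$ and the centering terms. The $\xi$ of different rounds are martingale differences. By Lemma 4(b) and Step 3,

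$$\mathbb E\Big\|\sum\xi\Big\|^2\le\frac{1+C\kappa}s\sum\mathbb EG\le(1+C\kappa)\Big(\frac ds-\frac dn\Big).$$

The $L^2$ norms of the $\zeta$ add up to at most $C\kappa^4=C\kappa\sqrt{d/s}$.

An accepted centering changes $v$ by at most $\sqrt{c_t\eta_t}\,|\hat h_{d+1}|$. By (15), the $L^2$ norms of these changes also add up to at most $C\kappa\sqrt{d/s}$. Since $d/s-d/n\ge d/(2s)$, the triangle inequality gives

$$\mathbb E\big[\mathbb 1_{\rm success}\|v\|^2\big]\le(1+C\kappa)\Big(\frac ds-\frac dn\Big).$$

The output has the law of one attempt conditioned on success. Dividing by the success probability and using (14) proves (5). ∎

## IV. RESULTS

Table I collects the worst-case guarantees. The first two rows show the effect of dropping the noise model. With independent noise, the risk is an average and a single good blocking suffices. With arbitrary measurements, every fixed blocking has an input that exploits it.

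| Blocking | Estimator | Range | Excess, worst case over $B$ |
|---|---|---|---|
| Independent of $B$ | Any | $d\ge2$ | $\infty$ |
| Deterministic, from $B$ | Any | All | $\ge1$ |
| Random, from $B$ | Any | $s<d$ | $\infty$ |
| Random, from $B$ | Any | $s\ge d$ | $\ge\frac ds\cdot\frac{n-s}{n-d}$ |
| Theorem 3 | Weighted collapsed | $s>d$ | Infimum $\le\frac d{s-d}\cdot\frac{n-s}{n-d-1}$ |
| Algorithm 1 | Collapsed, with intercept | $s\ge C_0d$ | $\le(1+C(d/s)^{1/6})(\frac ds-\frac dn)$ |

TABLE I: Bounds from Theorems 1, 3 and 4.

## V. CONCLUSION

When the blocks can be chosen and $s\ge C_0d$, the collapsed initialization with an intercept needs no assumption on the sensing matrix or the measurements. As $d/s\to0$, its worst-case excess is $(1+o(1))(d/s-d/n)$. No estimator has a smaller leading constant, although alternating minimization may still help on particular instances.

Three limitations remain. The bounds in (3) differ by a factor of about $s/(s-d)$, so the exact value is open when $s$ is comparable to $d$. The constant $C_0$ from our proof is very large. We have not treated the k-sparse model.

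## VI. APPENDIX

**Permutation averaging [15], [16].** *Let $Z\in\mathbb R^{\ell\times n}$ satisfy $Z\mathbf 1=0$, with $\ell\le n-1$. Let $M$ be symmetric with $M\mathbf 1=0$. For a uniformly random permutation matrix $P$,*

$$\mathbb E\det(ZPMP^\top Z^\top)=\det(ZZ^\top)\binom{n-1}\ell^{-1}\sigma_\ell(M).\tag{17}$$

Indeed, the symmetric group acts irreducibly on $\bigwedge^\ell(\mathbf 1^\perp)$ [21, Proposition 3.12]. By Schur's lemma, the average of $\bigwedge^\ell(PMP^\top)$ on this space is a scalar matrix with trace $\sigma_\ell(M)$. Evaluate its quadratic form at the wedge product of the rows of $Z$.

**Newton's inequalities [22].** *For a positive definite $q\times q$ matrix $\Sigma$, the sequence $\sigma_k(\Sigma)/\binom qk$ is log-concave. In particular, for $0\le k<q$,*

$$\frac{\sigma_{k+1}(\Sigma)}{\sigma_k(\Sigma)}\le\frac{q-k}{(k+1)q}\operatorname{tr}\Sigma.\tag{18}$$

**Van Trees inequality [23].** *Let $x\sim\mathcal N(0,\tau^2I_d)$. Let the data follow a regular model with Fisher information $J(x)$, such as the finite Gaussian mixtures in Theorem 2. Every estimator satisfies*

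$$\mathbb E\|\tilde x-x\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}J(x)+d/\tau^2}.$$

**Hoeffding's inequality [24].** *The mean of $\ell$ draws without replacement from a population in $[-1,1]$ differs from the population mean by more than $u$ with probability at most $2\exp(-\ell u^2/2)$.*
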